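# ON UNIFORM MONOTONICITY IN QUADRATIC AND CUBIC COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

The linear mappings that are uniformly monotone, in the sense of Cottle and Megiddo, are given by the Minkowski matrices. It is shown that the quadratic ones retain this structure in block form, so that a block Jacobi iteration increases to the solution whenever there is one. In contrast, every rational linear complementarity problem with a P-matrix is reduced, in polynomial time, to a uniformly monotone problem of degree three. If non-polynomial mappings are allowed, then twice the number of variables suffices to reproduce any continuously differentiable problem with P-matrix Jacobians, for bounded data and solutions and to any prescribed accuracy.

*Key words*: Nonlinear Complementarity, Parametric Solution, Uniform Monotonicity, Minkowski Matrix, P-matrix, Least Element, Polynomial Reduction.

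## 1. Introduction

We are concerned with the complementarity problem (CP) in the following form.

**Problem 1.1** (CP($f$)). *For a mapping $f:\mathbf R^m_+\to\mathbf R^m$, determine $z\geq0$ with $f(z)\geq 0$ and $z^{\mathrm T}f(z)=0$.*

A *P-matrix* has positive principal minors, and a *Minkowski matrix* is a P-matrix whose off-diagonal entries are non-positive. Call $f$ *admissible* if it is continuously differentiable, $f(0)=0$, and its Jacobian matrix $J(z)$ is a P-matrix for every $z\geq0$. Call $f$ *uniformly monotone* if it is admissible and, for all $q\geq0$ and all $p$, the solution $z(t)$ of CP($f+q+tp$), $t\geq0$, is coordinatewise non-decreasing on each interval on which it exists.

Cottle [5] proved that a P-matrix is uniformly monotone exactly when it is a Minkowski matrix. Kaneko [8] examined this characterization in other settings, one of them nonlinear. Megiddo [11] formulated the nonlinear notion above and characterized it by inequalities involving $J(z)$. His theorem presents the uniformly monotone mappings as nonlinear counterparts of the Minkowski matrices, but it does not show how large their class is.

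In the linear theory, monotonicity makes the problem easy. Problems with a Minkowski matrix have least-element solutions (Cottle and Veinott [7]), which are found in at most $m$ pivots (Chandrasekaran [2]). Mangasarian [10] and Pang and Chandrasekaran [14] extended these two properties to larger classes of polynomially solvable problems. Tamir [16] developed the least-element theory for Z-functions, in which $f_i$ is non-increasing in $z_j$ for $j\neq i$. For general P-matrices, on the other hand, no polynomial algorithm is known (see [9] for a recent account). This leads to the following question.

**Problem 1.2.** *How much of the Minkowski structure does a nonlinear uniformly monotone mapping retain? In particular, can a general P-matrix problem be contained in a uniformly monotone one?*

For polynomial mappings the answer depends on the degree. In Section 3 we show that the variables of a uniformly monotone quadratic mapping split into blocks, each of which is either a single variable or a linear Minkowski system. Solving the blocks separately turns the CP into a fixed point problem for an isotone (order-preserving) mapping in the same number of variables.

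In Section 4 we show that the solutions of any admissible problem in $n$ variables can be read off, for bounded data and solutions and to any prescribed accuracy, from a uniformly monotone problem in $2n$ variables. In Section 5 we prove that degree three suffices for linear problems: every rational linear CP with a P-matrix reduces in polynomial time to a uniformly monotone cubic CP. The solution of the cubic problem is the least feasible point, and it is reached along a monotone path on which each variable becomes positive at most once. Nevertheless, approximating it is at least as hard as solving the general P-matrix problem.

These embeddings are in the spirit of Smale's theorem [15] that competitive differential systems can contain arbitrary dynamics. Doubling the variables so as to place the data on an unordered set is also a familiar device. It appears, for example, in the reduction of Batziou et al. [1] from a class containing the P-matrix problem to isotone fixed point problems. Their reduction has a different target and is of subexponential size. In our setting the principal minors must stay positive, and Megiddo's inequalities must hold on every face of the orthant.

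## 2. Preliminaries

We write $z^S$ for the restriction of $z$ to an index set $S$, $A_S$ for a principal submatrix, and $A_{iS}$ for the part of row $i$ lying in $S$. The vector of ones is $e$, and $e^k$ is a unit vector. The symbol $\|\cdot\|$ denotes the maximum norm and the norms it induces on matrices and linear forms, while $|\cdot|$ is the Euclidean norm. Functions of one variable are applied to vectors coordinatewise, and $t^+=\max(t,0)$.

We use the following standard facts [6]. A matrix $A$ is a P-matrix if and only if every $x\ne0$ has a coordinate with $x_i(Ax)_i>0$. A matrix with non-positive off-diagonal entries and positive row sums is a Minkowski matrix. A Minkowski matrix $M$ has a non-negative inverse, which is positive if $M$ is irreducible, and the solution of CP($Mz-p$) is a continuous, piecewise linear, isotone function of $p$.

We also use Hadamard's theorem [13]. If $G:\mathbf R^n\to\mathbf R^n$ is continuously differentiable and $\|DG(x)^{-1}\|\leq\kappa$ everywhere, then $G$ is a bijection and its inverse has Lipschitz constant $\kappa$.

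**Theorem 2.1** (Megiddo [11, Section 1, Theorems 3.2 and 4.3]). *Let $f$ be admissible. Then* CP($f+q$) *has at most one solution, and the set of $t\geq0$ for which* CP($f+q+tp$) *is solvable is open in $\mathbf R_+$. Moreover, $f$ is uniformly monotone if and only if, for every $z\geq0$ and $S\supset\operatorname{supp}z$,*

$$J_S(z)^{-1}\geq0 \tag{2.1}$$

*and $J_S(z)^{-1}f(z)^S\geq0$.*

Given (2.1), the last condition holds at $z$ whenever some vector $V$ satisfies

$$V\geq0,\qquad \operatorname{supp}V\subset\operatorname{supp}z,\qquad f(z)\geq J(z)V, \tag{2.2}$$

since then $J_S(z)^{-1}f(z)^S\geq V^S$.

The least-element property of [7, 16] carries over to uniformly monotone mappings.

**Lemma 2.2.** *Let $f$ be uniformly monotone.*

(i) *If $q\geq0$, then the values $t\geq0$ for which* CP($f+q+tp$) *is solvable form an interval containing $0$.*

(ii) *For any $q$, if the set $\{z\geq0: f(z)+q\geq0\}$ is non-empty, then it has a least element, and this element solves* CP($f+q$).

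**Proof.** (i) As $t$ decreases to the left endpoint of a component of this set of values, $z(t)$ decreases to a solution at that endpoint. By openness, the endpoint is $0$.

(ii) Let $\bar z$ be feasible, let $\delta>0$, and put $p=f(\bar z)+q+\delta e>0$. Choose $s>1$ with $q^0=sp-f(\bar z)\geq0$. The ray $q^0-tp$ passes through $q+\delta e$ at $t=s-1$. At $t=s$ it passes through $-f(\bar z)$, where $\bar z$ is the solution. By (i) and monotonicity, CP($f+q+\delta e$) has a solution below $\bar z$. Letting $\delta\to0$, we find that CP($f+q$) has one too. By uniqueness, this solution does not depend on $\bar z$.

## 3. Structure of quadratic mappings

In this section $f$ is a polynomial mapping of degree at most two. Put $M=J(0)$ and $T_{ijk}=\partial^2f_i/\partial z_j\partial z_k$, so that

$$J_{ij}(z)=M_{ij}+\sum_kT_{ijk}z_k .$$

Join distinct indices $j,k$ by an edge if $T_{jjj}=T_{kkk}=0$, $M_{jk}<0$ and $M_{kj}<0$. The components of this graph are called *blocks*. For each block $C$, let $\phi^C$ be obtained from $f^C$ by setting the variables outside $C$ to zero. This defines a mapping $\phi$, and we put $\psi=f-\phi$.

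**Theorem 3.1.** *Let $f$ be a uniformly monotone polynomial mapping of degree at most two.*

(i) *For every block $C$, $\psi^C$ does not depend on $z^C$. If $|C|\geq2$, then $\phi^C(z)=M_Cz^C$ and $M_C$ is a Minkowski matrix. If $C=\{i\}$, then $\phi_i(z)=az_i+bz_i^2$ with $a>0$ and $b\geq0$. Consequently,* CP($\phi-p$) *has a unique solution $X(p)$ for every $p$, and $X$ is continuous and isotone.*

(ii) *For every $q$, the mapping $\Gamma(p)=-q-\psi(X(p))$ is isotone on $\mathbf R^m$. The solutions of* CP($f+q$) *are the points $X(p)$ with $\Gamma(p)=p$.*

(iii) *If* CP($f+q$) *is solvable, then the block Jacobi iterates $z^0=0$, $z^{\nu+1}=X(-q-\psi(z^\nu))$ are non-decreasing and converge to its solution.*

**Proof.** (a) We first determine the signs of the coefficients. Suppose $i\notin U$ and $\operatorname{supp}z\subset S=U\cup\{i\}$. The entries of $J_S^{-1}$ in row $i$ and columns $U$ form a positive multiple of $-J_{iU}J_U^{-1}$. Hence (2.1) gives

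$$J_{iU}(z)J_U(z)^{-1}\leq0. \tag{3.1}$$

With $U=\{j\}$, this shows that $M_{ij}$, $T_{iji}$ and $T_{ijj}$ are non-positive for $i\ne j$. On the other hand, $J_{ii}(te^k)>0$ for all $t\geq0$, so $T_{iik}\geq0$ for all $k$. Thus $M$ is a Minkowski matrix and

$$T_{iii}\geq0,\qquad T_{iij}=0,\qquad T_{ijj}\leq0\qquad(i\neq j). \tag{3.2}$$

Now let $i,j,k$ be distinct, $U=\{j,k\}$ and $z=te^k$. Coordinate $j$ of (3.1) yields

$$(M_{ij}+tT_{ijk})(M_{kk}+tT_{kkk})\leq(M_{ik}+tT_{ikk})M_{kj}\qquad(t\geq0).$$

Suppose $T_{ijk}>0$. The terms in $t^2$ force $T_{kkk}=0$, and the terms in $t$ then force $T_{ikk}<0$ and $M_{kj}<0$. The same holds with $j$ and $k$ interchanged. Together with (3.2), this proves that, unless $i=j=k$,

$$T_{ijk}>0\ \Longrightarrow\ i,j,k\text{ are distinct},\ \ j\text{ is joined to }k,\ \ T_{ijj}<0,\ \ T_{ikk}<0. \tag{3.3}$$

(b) For a block with one element, (i) follows from (3.2). Let $|C|\geq2$. We have to show that $T_{ijk}=0$ for $i,j\in C$ and every $k$.

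Fix $k$ and a connected set $S\subset C$, and consider the matrix $P=(-T_{ijk})_{i,j\in S}$. We claim that $P\geq0$ implies $P=0$. Indeed, $M_S^{-1}>0$. If $P\geq0$ and $P\ne0$, then $M_S^{-1}P$ is non-negative with positive trace, so it has a positive eigenvalue $1/t$. Then $J_S(te^k)=M_S-tP$ is singular, which is impossible.

Suppose that $T_{ikk}<0$ for some distinct $i,k\in C$. Choose such a pair at least distance in the graph, and let $S$ be the vertex set of a shortest path between them. If $T_{hjk}>0$ for some $h,j\in S$, then (3.3) applies because $T_{kkk}=0$. It gives $T_{hjj}<0$ and $T_{hkk}<0$, with $h,j,k$ distinct. At least one of the pairs $\{h,j\}$, $\{h,k\}$ is closer than $\{i,k\}$, which is a contradiction. So $P\geq0$, and the claim gives $T_{ikk}=0$, again a contradiction.

Thus $T_{ikk}=0$ for all $i,k\in C$. By (3.3), $T_{ijk}\leq0$ for $i,j\in C$ and every $k$, whether or not $k$ lies in $C$. The claim with $S=C$ now proves (i).

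(c) To prove that $\Gamma$ is isotone, it suffices to increase $p$ along a segment within a single block $C$. Only the part $z^C$ of $z=X(p)$ moves. So $\psi^C$ stays constant, and for $i\notin C$ the change in $\psi_i$ equals the change in $f_i$.

If $C=\{j\}$, then $J_{ij}\leq0$ everywhere by (3.3), so $f_i$ does not increase. If $|C|\geq2$, the segment splits into finitely many pieces, in the interior of each of which $z^C$ has a constant support $U$. There $\dot z^U=M_U^{-1}\dot p^U$. Let $z'$ agree with $z$ on $C$ and vanish elsewhere. By (3.3), $J_{iU}(z)\leq J_{iU}(z')$, and by (i), $J_U(z')=M_U$. Therefore (3.1) gives

$$\dot f_i=J_{iU}(z)M_U^{-1}\dot p^U\leq J_{iU}(z')J_U(z')^{-1}\dot p^U\leq0.$$

The remaining assertion of (ii) holds because $z$ solves CP($f+q$) exactly when $z=X(-q-\psi(z))$.

(d) Let $\Gamma(p^*)=p^*$, and choose $p^0$ below $0$, $-q$ and $p^*$. Then $X(p^0)=0$ and $\Gamma(p^0)=-q\geq p^0$. The iterates $p^{\nu+1}=\Gamma(p^\nu)$ are therefore non-decreasing and bounded by $p^*$, so they converge to a fixed point. Since $z^\nu=X(p^\nu)$, this proves (iii).

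**Remark 3.2.** Blocks with more than one element are needed. Consider

$$f(z)=(2z_1-z_2,\ \ 2z_2-z_1,\ \ z_3-z_1^2+z_1z_2-z_2^2).$$

Its Jacobian is a block triangular P-matrix, and the last row of the inverse is $(z_1,z_2,1)$. For a proper subset $S\supset\operatorname{supp}z$, $J_S(z)$ is a Minkowski matrix. Also, (2.2) holds with $V=z$. So $f$ is uniformly monotone. It is not a Z-function, since $\partial f_3/\partial z_1=z_2-2z_1$.

## 4. Embedding of general problems

We need a quantitative form of the P-property, closely related to the error-bound constant of Chen and Xiang [4]. For $\kappa\geq1$, let $\mathcal P(\kappa)$ consist of the $(n\times n)$-matrices $A$ with $\|A\|\leq\kappa$ such that for every $x$ there are an index $i$ and a sign $\sigma=\pm1$ with

$$\sigma x_i\geq\|x\|/\kappa,\qquad \sigma(Ax)_i\geq\|x\|/\kappa. \tag{4.1}$$

Throughout, $\Theta$ denotes a diagonal matrix with diagonal entries in $[0,1]$. If $A\in\mathcal P(\kappa)$, then $\Theta A+I-\Theta\in\mathcal P(\kappa)$, and $\|(A+E)^{-1}\|\leq\kappa$ for every non-negative diagonal matrix $E$. Both facts are immediate from the definition.

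**Lemma 4.1.** *If $\|A\|\leq a$ and all principal minors of $A$ are at least $\Delta$, where $0<\Delta\leq1\leq a$, then $A\in\mathcal P(na^n/\Delta)$.*

**Proof.** The determinant of $C=\Theta A+I-\Theta$ is a convex combination of $1$ and the principal minors of $A$. Its cofactors are at most $a^{n-1}$ in absolute value. Hence $\|C^{-1}\|\leq\kappa=na^n/\Delta$. Given $x\neq0$, choose each $\Theta_{ii}$ so as to minimize $|(Cx)_i|$. The minimum is $0$ if $x_i(Ax)_i\leq0$, and is $\min(|x_i|,|(Ax)_i|)$ otherwise. Since $\|Cx\|\geq\|x\|/\kappa$, (4.1) follows.

In particular, every compact set of P-matrices lies in some $\mathcal P(\kappa)$. For a rational P-matrix with common denominator $d$ we may take $\Delta=d^{-n}$, so a suitable integer $\kappa$ can be computed in polynomial time.

We now double the variables. Write $z=(u,v)\in\mathbf R^{2n}$, and give $u_i$ and $v_i$ the indices $i+$ and $i-$. Define

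$$x(z)=u-v,\qquad y(z)=u+v,\qquad \lambda_i(z)=y_i-\frac1{2n}\sum_jy_j,$$

$$\varepsilon=\frac1{16n\kappa},\qquad \eta=\frac1{8n}.$$

A linear form $\ell$ is *of type $i$* if $\|\ell-\lambda_i\|\leq\eta$. Since $\|\lambda_i\|\leq3$ and $\lambda_i(e)=1$, such a form satisfies $\|\ell\|<4$ and $\ell(e)\geq\frac12$.

**Lemma 4.2.** *Let $A\in\mathcal P(\kappa)$, and let the $(2n\times2n)$-matrix $Q$ be given by*

$$(Qz)_{i\pm}=\pm(Ax)_i+\varepsilon_{i\pm}\ell_{i\pm}(z),$$

*where $0<\varepsilon_{i\pm}\leq\varepsilon$ and the forms $\ell_{i\pm}$ are of type $i$. Then $Q$ is a P-matrix and $Q^{-1}\geq0$.*

**Proof.** Let $\|z\|=1$, so that $\|x\|+\|y\|\geq2$.

(a) We find an index $k$ with $z_k(Qz)_k>0$. If $\|x\|\geq\frac14$, take $i$ and $\sigma$ from (4.1). Then $\sigma(Ax)_i\geq4\varepsilon$, so $\sigma(Qz)_{i+}>0>\sigma(Qz)_{i-}$. Since $\sigma u_i>\sigma v_i$, either $\sigma u_i>0$ or $\sigma v_i<0$, and this gives the required index.

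If $\|x\|<\frac14$, take $i$ and $\sigma$ with $\sigma y_i=\|y\|>\frac74$. Then $\sigma u_i$ and $\sigma v_i$ are both positive, and $\sigma\ell_{i\pm}(z)\geq\frac12\|y\|-\eta>0$. Hence $\sigma(Qz)_{i+}+\sigma(Qz)_{i-}>0$, and one of these two indices will do. Thus $Q$ is a P-matrix.

(b) Suppose $Qz\geq0$. Then $\|Ax\|\leq4\varepsilon$, so $\|x\|\leq1/(4n)$ and $\|y\|\geq\frac74$. Adding rows $i+$ and $i-$ shows that $b_i=\lambda_i(z)+\eta\geq0$. From the definition of $\lambda_i$,

$$y_i=b_i+\frac1n\sum_jb_j-2\eta.$$

Hence $-2\eta\leq y_i\leq2\|b\|$, which forces $\|b\|\geq\frac78$. It follows that $y_i\geq7/(8n)-2\eta>\|x\|$ for all $i$. So $z>0$, and this proves $Q^{-1}\geq0$.

Let $L$ be the matrix with rows

$$L_{i\pm}(z)=\pm x_i+\varepsilon\lambda_i(z).$$

Its off-diagonal entries are negative and $Le=\varepsilon e$, so it is a Minkowski matrix.

**Theorem 4.3.** *Let $g:\mathbf R^n_+\to\mathbf R^n$ be admissible, and let $b,\delta>0$. There are a uniformly monotone mapping $f:\mathbf R^{2n}_+\to\mathbf R^{2n}$ and a number $c$ with the following property. If $\|q\|\leq b$ and* CP($g+q$) *has a solution $s$ with $\|s\|\leq b$, then* CP($f+(q,-q)-ce$) *has a solution $(u,v)$, and*

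$$\|(u-v)^+-s\|\leq\delta.$$

*Once the constants of the construction are fixed, each value of $f$ is computed from one value of $g$.*

**Proof.** (a) We use the extension of $g$ to $\mathbf R^n$ from [11, 12], smoothed as in [3]. Let $\rho:\mathbf R\to[0,b+1]$ be continuously differentiable, with $0\leq\rho'\leq1$, with $\rho'=0$ outside a bounded interval, and with $|\rho(t)-t^+|\leq\delta'$ for $t\leq b$. Put

$$r(x)=g(\rho(x))-\rho(x),\qquad G(x)=x+r(x).$$

The Jacobian of $G$ has the form $Dg(w)\Theta+I-\Theta$ with $w\in[0,b+1]^n$. Each of its principal minors is a convex combination of $1$ and principal minors of $Dg(w)$. The matrices of this form are thus a compact set of P-matrices, and lie in some $\mathcal P(\kappa)$ with $\kappa$ independent of $\delta'$. By Hadamard's theorem, $G(\bar x)=-q$ has a solution.

The point $x^*=s-g(s)-q$ has positive part $s$, and

$$G(x^*)+q=[g(\rho(x^*))-\rho(x^*)]-[g(s)-s].$$

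For small $\delta'$ this has norm at most $\delta/\kappa$, uniformly in $q$ and $s$. Hence $\|\bar x^+-s\|\leq\|\bar x-x^*\|\leq\delta$.

(b) Both $\|r(x)\|$ and $\|r(x)-Dr(x)x\|$ are bounded on $\mathbf R^n$, say by $\beta\geq1$. Put $R=32n^2\beta/\varepsilon$. Let $\chi$ be continuously differentiable, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $0\leq\chi'\leq2$. Define

$$\theta(z)=\prod_k\chi(z_k/R),\qquad f_{i\pm}(z)=L_{i\pm}(z)\pm\theta(z)r_i(x).$$

If some $z_k\leq R$, then $f(z)=Lz$ and $J(z)=L$. So $J(z)$ is a P-matrix, (2.1) holds, and (2.2) holds with $V=z$.

Suppose that $z>Re$, so that $S$ in (2.1) is the whole index set. We have $\|D\theta(z)\|\leq4n/R$ and $|D\theta(z)z|\leq8n$. Lemma 4.2 applies to $J(z)$, with the matrix $\theta DG+(1-\theta)I$ and the forms $\lambda_i\pm r_iD\theta/\varepsilon$. These forms are of type $i$ by the choice of $R$. Thus $J(z)$ is a P-matrix satisfying (2.1), and $J(z)e\geq\frac12\varepsilon e$. For $V=z-Re$,

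$$f(z)-J(z)V=[f(z)-J(z)z]+RJ(z)e\geq\left(-(8n+1)\beta+\tfrac12R\varepsilon\right)e\geq0.$$

By Theorem 2.1, $f$ is uniformly monotone.

(c) Put $T=2R+b+\beta$, $c=\varepsilon T$ and $z=(Te+\frac12\bar x,\ Te-\frac12\bar x)$. Since $\|\bar x\|\leq b+\beta$, we have $z\geq2Re$ and $\theta(z)=1$. Hence $f(z)=(G(\bar x),-G(\bar x))+ce=(-q,q)+ce$, and $z$ is the required solution. This completes the proof.

## 5. On the cubic case

The construction above switches the given problem off near the boundary of the orthant, which a polynomial cannot do. We shall instead add cubic terms that are negligible near a central line and dominate on the boundary. First, we replace a linear CP by a cubic equation.

For a P-matrix $M$, let $s(q)$ denote the solution of CP($Mz+q$). If $A\in\mathcal P(\kappa)$, then by Hadamard's theorem the equation

$$Ax+x^3=b \tag{5.1}$$

has a unique solution, and $\|x\|\leq\kappa\|b\|$.

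**Lemma 5.1.** *Let $M\in\mathcal P(\kappa_0)$, $0<\delta\leq\frac14$ and $\pi(t)=t^3+\frac34t$. There is an integer $r\geq2$, with $r=O(\log(\kappa_0/\delta))$, such that the following holds. The system in the vectors $x^{(1)},\dots,x^{(r)}$*

$$\pi(x^{(j)})-x^{(j+1)}=0\quad(j<r),\qquad \pi(x^{(r)})+Mx^{(1)}=-q-\tfrac12Me$$

*has the form* (5.1) *with a P-matrix $A$. If $\|q\|\leq1/(2\kappa_0^2)$, then $\|b\|\leq\kappa_0$ and $\|x^{(1)}+\frac12e-s(q)\|\leq\delta$.*

**Proof.** (a) Suppose that no coordinatewise product of $x$ and $Ax$ is positive. For $j<r$, a non-zero $x^{(j)}_i$ then forces $x^{(j+1)}_i$ to be non-zero with the same sign. If $x^{(1)}\ne0$, choose $i$ with $x^{(1)}_i(Mx^{(1)})_i>0$. The product at $x^{(r)}_i$ is then positive, which is a contradiction. If $x^{(1)}=0$, the last group of products gives $x^{(r)}=0$, and hence $x=0$. So $A$ is a P-matrix.

(b) The function $\pi$ is odd and increasing, and $\pi(\frac12)=\frac12$. On $[\frac14,\infty)$ it multiplies the distance from $\frac12$ by $t^2+\frac12t+1\geq\frac{19}{16}$. On $[0,\frac14]$ we have $\pi(t)\leq\frac{13}{16}t$. Put $\rho=\delta/\kappa_0$. For every $r\geq C\log(1/\rho)$, where $C$ is an absolute constant, the $r$-th iterate therefore satisfies

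$$\pi_r(\tfrac12-\rho)<\rho,\qquad\pi_r(\tfrac12+\rho)>1.$$

The bound on $b$ is immediate. Let $s=s(q)$ and $w=Ms+q$. Applying (4.1) to $s$ and using complementarity gives $\|s\|\leq\kappa_0\|q\|\leq\frac12$, and then $\|w\|\leq(\kappa_0^2+1)\|q\|\leq1$. Put $s'=x^{(1)}+\frac12e$ and $w'=Ms'+q=-\pi_r(x^{(1)})$. If $\|s'-s\|>\delta$, then (4.1) provides $i$ and $\sigma$ with

$$\sigma(s'_i-s_i)>\rho,\qquad\sigma(w'_i-w_i)>\rho.$$

If $\sigma=1$, then $x^{(1)}_i>\rho-\frac12$, so $w'_i<\rho$. This contradicts $w_i\geq0$. If $\sigma=-1$, then $x^{(1)}_i<0$, so $w_i>w'_i>0$ and $s_i=0$. But then $x^{(1)}_i<-\frac12-\rho$ and $w'_i>1\geq w_i$, again a contradiction. This proves the lemma.

Now fix any $(n\times n)$-matrix $A\in\mathcal P(\kappa)$, and keep the notation of Section 4. Put

$$\alpha=\frac{\varepsilon\eta}4,\qquad\mu=\frac{\varepsilon\eta}{4n},\qquad\gamma=\varepsilon^2\mu^2,\qquad\omega=\frac{\varepsilon\mu^2}2,\qquad K=\frac1{\omega\alpha^2},$$

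and let $\Lambda$ be any number with $\sqrt\Lambda\geq96\kappa/(\varepsilon\eta)$. For $\zeta\in\mathbf R^{2n}$, $x=x(\zeta)$ and $k=i\pm$, define

$$B_k(\zeta)=\pm(Ax)_i+\varepsilon\lambda_i(\zeta),\qquad H_k(\zeta)=\pm\Lambda x_i^3+L_k(\zeta)^3+\mu^2|\zeta|^2L_k(\zeta).$$

Our cubic mapping has the $2n+1$ variables $(z,\tau)$, the last of which has index $0$. With $\zeta=z-\tau e$, it is given by

$$\begin{aligned}f_k(z,\tau)&=\alpha z_k+\tau L_k(\zeta)+\gamma\tau^2B_k(\zeta)+H_k(\zeta)-K(\tau+\tau^2+\tau^3),\\ f_0(z,\tau)&=\tau.\end{aligned} \tag{5.2}$$

Let $Q=\alpha I+\tau L+\gamma\tau^2B+DH(\zeta)$ be the Jacobian of the first $2n$ components with respect to $z$.

**Lemma 5.2.** *Let $z\in\mathbf R^{2n}$ and $\tau\geq0$.*

(i) $Qe\geq(\alpha+\varepsilon\gamma\tau^2+\omega|\zeta|^2)e$.

(ii) *If $\tau\leq1$ or $|\zeta|\geq\tau$, then $Q$ is a Minkowski matrix.*

(iii) *In all cases $Q$ is a P-matrix and $Q^{-1}\geq0$.*

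**Proof.** For $k=i\pm$ put

$$c=\gamma\tau^2,\qquad w_k=\tau+3L_k(\zeta)^2+\mu^2|\zeta|^2,\qquad a_k=3\Lambda x_i^2+w_k.$$

For a vector $z'$, with $x'=x(z')$, differentiation gives

$$(Qz')_k=\pm[c(Ax')_i+a_kx'_i]+\varepsilon(c+w_k)\lambda_i(z')+E_k(z')+\alpha z'_k, \tag{5.3}$$

where $E_k(z')=2\mu^2L_k(\zeta)\,\zeta^{\mathrm T}z'$. This form satisfies

$$\|E_k\|\leq\sqrt{2n}\,\mu\left(L_k(\zeta)^2+\mu^2|\zeta|^2\right)\leq\tfrac12\varepsilon\eta w_k. \tag{5.4}$$

(i) Take $z'=e$ in (5.3). Then $x'=0$, so $(Qe)_k\geq\alpha+\varepsilon c+\frac12\varepsilon w_k$. Also, $\frac12\varepsilon w_k\geq\omega|\zeta|^2$.

(ii) Under either hypothesis $w_k\geq\mu^2\tau^2$, that is, $c\leq\varepsilon^2w_k$. By (5.3) and (5.4), an entry of row $k=i\pm$ in a column $j\pm$ with $j\neq i$ is at most

$$c\kappa-\frac{\varepsilon w_k}{2n}+\frac{\varepsilon\eta w_k}2\leq\varepsilon w_k\left(\frac1{16n}-\frac1{2n}+\frac1{16n}\right)\leq0.$$

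Since $A_{ii}>0$, the entry in column $i\mp$ is at most $-w_k+3\varepsilon w_k\leq0$. The row sums are positive by (i).

(iii) By (ii) we may assume $\tau\geq1$, so that $w_k\geq1$. Put

$$\theta_k=\frac c{c+a_k},\qquad\varepsilon_k=\varepsilon\,\frac{c+w_k}{c+a_k}\in(0,\varepsilon],$$

and let $\hat A=\Theta A+I-\Theta\in\mathcal P(\kappa)$, where $\Theta_{ii}=\theta_{i+}$. After division by $c+a_k$, row (5.3) becomes $\pm(\hat Ax')_i+\varepsilon_k\ell_k(z')$, where

$$\ell_k(z')-\lambda_i(z')=\frac{E_k(z')+\alpha z'_k\pm(c+a_k)(\theta_k-\theta_{i+})\,((A-I)x')_i}{\varepsilon(c+w_k)}.$$

The first two terms contribute forms of norm at most $\eta/2$ and $\eta/4$. The third vanishes for $k=i+$. For $k=i-$, note that

$$(c+a_{i-})\,|\theta_{i-}-\theta_{i+}|=\frac{c\,|w_{i+}-w_{i-}|}{c+a_{i+}},$$

and that the form $z'\mapsto((A-I)x')_i$ has norm at most $4\kappa$. So the third contribution has norm at most $4\kappa|w_{i+}-w_{i-}|/(\varepsilon a_{i+})$.

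Write $l=L_{i+}(\zeta)$, so that $L_{i-}(\zeta)=l-2x_i$. Then

$$\frac{|w_{i+}-w_{i-}|}{a_{i+}}\leq\frac{12|x_il|+12x_i^2}{1+3\Lambda x_i^2+3l^2}\leq\frac2{\sqrt\Lambda}+\frac4\Lambda\leq\frac6{\sqrt\Lambda}.$$

By the choice of $\Lambda$, the third contribution is at most $\eta/4$. Thus $\ell_k$ is of type $i$, and Lemma 4.2 applies. Both of its conclusions are preserved when rows are multiplied by positive numbers.

**Theorem 5.3.** *For every $A\in\mathcal P(\kappa)$, the cubic mapping* (5.2) *is uniformly monotone on $\mathbf R^{2n+1}_+$.*

**Proof.** We have $f(0)=0$ and

$$J=\begin{pmatrix}Q&-d\\0&1\end{pmatrix},\qquad d_k=-\frac{\partial f_k}{\partial\tau}.$$

By Lemma 5.2(iii), $f$ is admissible.

(a) We verify (2.1). Differentiation gives

$$d_k=((Q-\alpha I)e)_k-L_k(\zeta)-2\gamma\tau B_k(\zeta)+K(1+2\tau+3\tau^2).$$

Here $|L_k(\zeta)|\leq3|\zeta|$ and $2\gamma|B_k(\zeta)|\leq6\gamma\kappa|\zeta|\leq|\zeta|$. By Lemma 5.2(i),

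$$d_k\geq\omega|\zeta|^2-L_k(\zeta)-\tau|\zeta|+K(1+2\tau+3\tau^2). \tag{5.5}$$

The right-hand side is at least $\omega|\zeta|^2-3(1+\tau)|\zeta|+K(1+\tau)^2$, which is non-negative because $4\omega K\geq9$. So $d\geq0$.

In view of the triangular form of $J$, it remains to show that $Q_U^{-1}\geq0$ for $U\supset\operatorname{supp}z$. If $U$ contains all $2n$ indices, this is Lemma 5.2(iii). Otherwise some $z_k=0$, so $|\zeta|\geq\tau$, and $Q_U$ is a Minkowski matrix by Lemma 5.2(ii).

(b) We verify (2.2) with $V=(\frac13z,\tau)$. In row $0$ there is equality. The linear and quadratic parts of $f_k$ are $\alpha z_k-K\tau$ and $\tau L_k(\zeta)-K\tau^2$. Euler's identity for homogeneous functions, followed by (5.5), gives

$$\begin{aligned}3(f-JV)_k&=2(\alpha z_k-K\tau)+(\tau L_k(\zeta)-K\tau^2)+2\tau d_k\\&\geq[2\alpha z_k-\tau L_k(\zeta)]+2\omega\tau|\zeta|^2-2\tau^2|\zeta|+6K\tau^3.\end{aligned}$$

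Since $z\geq0$ and $L$ is a Minkowski matrix with diagonal entries below $2$, we have $L_k(\zeta)=L_k(z)-\varepsilon\tau\leq2z_k$. So the bracket is non-negative if $\tau\leq\alpha$. If $\tau>\alpha$, it is at least $-3\tau|\zeta|\geq-3\tau^2|\zeta|/\alpha$. In both cases

$$3(f-JV)_k\geq\tau\left(2\omega|\zeta|^2-\frac5\alpha\tau|\zeta|+6K\tau^2\right)\geq0,$$

because $48\omega K\geq25/\alpha^2$. Theorem 2.1 completes the proof.

We can now state the reduction.

**Theorem 5.4.** *Given a rational P-matrix $M$ and a rational $\delta\in(0,1)$, one can compute, in time polynomial in their encoding length, a uniformly monotone cubic mapping $f$ and affine mappings $\hat q$ and $\hat s$, all with rational coefficients, that have the following property. For every $q$ with $\|q\|\leq1$, the problem* CP($f+\hat q(q)$) *has a solution $Z$, and*

$$\|\hat s(Z')-s(q)\|\leq\delta\qquad\text{whenever}\quad\|Z'-Z\|\leq1.$$

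**Proof.** Compute an integer $\kappa_0$ with $M\in\mathcal P(\kappa_0)$. Since $s(tq)=ts(q)$ for $t>0$, we may divide $q$ and $\delta$ by $2\kappa_0^2$. Thus assume $\|q\|\leq1/(2\kappa_0^2)$ and $\delta\leq\frac12$. Lemma 5.1, with accuracy $\delta/2$, gives a rational P-matrix $A$ of polynomial order $n$ and a vector $b$ depending affinely on $q$. Compute an integer $\kappa$ with $A\in\mathcal P(\kappa)$. The solution $\bar x$ of (5.1) satisfies $\|\bar x\|\leq Y$, where $Y=\kappa\kappa_0$.

Choose a perfect square $\Lambda$, and then an integer $T$, such that

$$\sqrt\Lambda\geq\frac{96\kappa}{\varepsilon\eta},\qquad\Lambda\geq\frac{32Y^3}{\varepsilon\delta},\qquad T\geq\frac{32Y}{\gamma\varepsilon\delta},\qquad h\equiv\frac{\varepsilon\mu T}{\sqrt\Lambda}\geq\frac8\delta.$$

These numbers can be taken of polynomial length. The mapping $f$ of (5.2) has $O(n^4)$ coefficients, so it can be written down in polynomial time. It is uniformly monotone by Theorem 5.3.

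Put $c=\gamma T^2=\Lambda h^2$. For $\xi\in\mathbf R^{2n}$ and $k=i\pm$, define

$$\begin{aligned}\Phi_k(\xi)&=\frac{f_k(Te+h\xi,T)-f_k(Te,T)}{ch}\\&=B_k(\xi)\pm x_i(\xi)^3+\frac{\alpha\xi_k+TL_k(\xi)}{\gamma T^2}+\frac{L_k(\xi)^3+\mu^2|\xi|^2L_k(\xi)}\Lambda.\end{aligned}$$

Then $D\Phi=Q/c$. By Lemma 5.2, $(D\Phi)^{-1}\geq0$ and $(D\Phi)e\geq\varepsilon e$ on all of $\mathbf R^{2n}$. Hence $\|(D\Phi)^{-1}\|\leq1/\varepsilon$.

At $\bar\xi=(\frac12\bar x,-\frac12\bar x)$ all the forms $\lambda_i$ vanish, so $L_{i\pm}(\bar\xi)=\pm\bar x_i$ and $B_{i\pm}(\bar\xi)=\pm(A\bar x)_i$. Therefore

$$\|\Phi(\bar\xi)-(b,-b)\|\leq\frac{2Y}{\gamma T}+\frac{2Y^3}\Lambda\leq\frac{\varepsilon\delta}8.$$

By Hadamard's theorem, $\Phi(\xi)=(b,-b)$ has a solution with $\|\xi-\bar\xi\|\leq\delta/8$. Since $h\|\xi\|\leq hY<T$, the point $Z=(Te+h\xi,T)$ is positive. It is a zero of $f+\hat q(q)$, where

$$\hat q(q)=-f(Te,T)-ch\,(b,-b,0),$$

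and so it solves CP($f+\hat q(q)$).

Finally, if $Z'=(z',\tau')$ and $\|Z'-Z\|\leq1$, then

$$\|x(z')/h-\bar x\|\leq2/h+2\|\xi-\bar\xi\|\leq\delta/2.$$

Let $\hat s(Z')$ be the first of the $r$ groups of coordinates of $x(z')/h$, plus $\frac12e$. Lemma 5.1 gives $\|\hat s(Z')-s(q)\|\leq\delta$. This completes the proof.

**Corollary 5.5.** *The exact solution of a rational linear CP with a P-matrix reduces in polynomial time to finding a point within distance $1$ of the solution of one solvable, uniformly monotone, cubic CP with rational coefficients.*

**Proof.** Scale $q$ so that $\|q\|\leq1$. By Cramer's rule, the positive coordinates of $s(q)$ are at least $2^{-\nu}$, for an explicit $\nu$ polynomial in the encoding length of $M$ and $q$. Theorem 5.4 with $\delta=2^{-\nu}/3$ therefore identifies the support $S$ of $s(q)$. Then $s(q)^S=-M_S^{-1}q^S$.

**Remark 5.6.** The solution $Z$ above has norm at most $2T$, so the required approximation can be written with polynomially many digits. A polynomial algorithm for these cubic problems would thus solve all linear CPs with rational P-matrices in polynomial time. For degree two, Theorem 3.1 gives an isotone iteration but no bound on its rate, and we do not know whether quadratic problems can be solved in polynomial time.
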